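# The Disentangled Information Bottleneck Can Need an Exponentially Large Alphabet for Monotone Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disentangled Information Bottleneck (DisenIB) was designed to compress an input down to its label in one optimization, but its guarantee concerns only near-global minimizers. We ask when descent can get there. We consider finite data with $k$ deterministic classes, arbitrary stochastic encoders on finite alphabets, and the exact objective. Let $k\ge3$ and let the bottleneck have $M\ge k$ symbols. A non-increasing path to maximum compression exists for all data, nuisance alphabets and starting points if and only if $M>\binom{k}{\lfloor k/2\rfloor}$. For the IB Lagrangian, $M=k$ suffices. Enlarging the nuisance alphabet does not remove this exponential gap. For every $k\ge10$, we construct a bottleneck with $(\frac12+o(1))\binom{k}{\lfloor k/2\rfloor}$ symbols that keeps at most $1+o(1)$ bits about the label. It remains a strict local minimum when the nuisance encoder is optimized globally, over all finite alphabets. These are worst-case results, and the barriers are necessarily shallow when $M$ is large.

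## 1 Introduction

The information bottleneck (IB) method [1] looks for a representation $T$ of a source $X$ that predicts a target $Y$ and retains little else. When $Y$ is a function of $X$, the ideal outcome is *maximum compression*,
$$I(X;T)=I(T;Y)=H(Y).$$
The classical objective is the IB Lagrangian $\mathcal L_{\rm IB}=-I(T;Y)+\beta I(X;T)$. Pan, Niu, Zhang and Zhang [2] regard it as hard to optimize. They add a nuisance variable $S$ and minimize
$$\mathcal L_{\rm DisenIB}=-I(T;Y)-I(X;S,Y)+I(S;T).$$
Their main theorem says that encoders close to the global minimum in value are close to maximum compression. They conclude that one optimization is enough.

That conclusion calls for a stronger theorem. Training moves the encoders locally, so one would like maximum compression to be reachable by descent from any initialization. We determine when this strengthening holds. Write $k$ for the number of classes and $W_k=\binom{k}{\lfloor k/2\rfloor}$. We make three contributions.

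- We show that DisenIB always has a descent path to maximum compression when $T$ has more than $W_k$ symbols, whatever the number of inputs.
- We show that this bound is exact for $k\ge3$. Every alphabet size from $k$ to $W_k$ has a counterexample, with $k!$ nuisance symbols.
- For $k\ge10$, we give a counterexample with at least $\frac{k-1}{2k}W_k$ symbols that survives every enlargement of the nuisance alphabet. This is our main construction.

With ten classes, for example, the IB Lagrangian needs 10 symbols for this guarantee and DisenIB needs 253. With an unlimited nuisance alphabet, DisenIB can still fail at 162.

Section 2 states the results, Section 3 discusses earlier work, and Section 4 gives the constructions. All proofs are in the supplementary material.

## 2 Methodology

We first define the stronger form of consistency. We then give the alphabet sizes that guarantee it and those that do not.

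### 2.1 Descent Consistency

Throughout, $X$ has finite support $\mathcal X$, and $Y=y(X)$ takes $k$ values. The variables $S\in[N]$ and $T\in[M]$ are drawn independently given $X$ by arbitrary stochastic matrices, and we identify each variable with its encoder. Adding the constant $H(X)+H(Y)$ to $\mathcal L_{\rm DisenIB}$ gives
$$L(S,T)=H(Y|T)+H(X|S,Y)+I(S;T)\ge0. \tag{1}$$

The value $0$ is attained if $M\ge k$ and $N\ge|\mathcal X|$, by the usual functional representation [3]. For each $y$, cut $[0,1]$ into intervals of lengths $P(x|y)$. Draw a uniform point in the interval of $X$, and let $S^*$ be its cell in the common refinement of these partitions. Then $L(S^*,Y)=0$.

**Definition 1 (Descent consistency).** An objective is *descent consistent*, for given data and alphabets, if every choice of encoders is the start of a continuous path that ends at maximum compression and along which the objective never increases.

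A *trap* is a compact set of encoder pairs containing a point at which $L$ is smaller than at every boundary point of the set. The boundary is relative to the space of encoder pairs. By continuity, a trap contains a nonempty open set of initializations from which no non-increasing path leaves it. Hence a trap on which $H(Y|T)>0$ rules out descent consistency.

### 2.2 Alphabet Sizes That Suffice

**Theorem 1.** *For all data as above, the following hold.*

*(a) If $M\ge k$ and $0\le\beta\le1$, then $\mathcal L_{\rm IB}$ is descent consistent.*

*(b) If $M>W_k$, then DisenIB is descent consistent for every $N$. If also $N\ge2|\mathcal X|$, the path can be continued to $L=0$.*

*(c) If $M>k$, then from any encoders DisenIB has a path to maximum compression with total ascent at most $2k\log2/(M-k+1)$.*

Part (b) rests on an absorption move. If every label that uses a symbol $t$ also uses $t'$, then $t$ can take mass from $t'$ without increasing $L$. The move stalls only when the label sets of the symbols form an antichain, and Sperner's theorem bounds the size of an antichain.

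### 2.3 Alphabet Sizes That Do Not Suffice

Antichains are a real obstruction.

**Theorem 2.** *Let $k\ge3$, $k\le M\le W_k$, $N=k!$ and $\gamma>0$. There are data with $k$ classes for which DisenIB has a trap on which*
$$H(Y|T)>\log\lceil k/2\rceil-\gamma,\qquad\text{and hence}\qquad I(T;Y)<\log2+\gamma .$$
*If $M=W_k$, the classes are equiprobable and $L=0$ is attained with the same alphabets.*

In Theorem 2, the nuisance encoder is held in place because it has no spare symbol. One might hope that enlarging its alphabet removes the obstruction. The next theorem allows $S$ to change arbitrarily, even discontinuously.

**Theorem 3.** *Let $k\ge10$, $\gamma>0$, $r=\lfloor k/2\rfloor-1$ and*
$$M=\binom{k-1}{r}+\binom{k-1}{2}\ \ge\ \frac{k-1}{2k}W_k .$$
*There are data with $k$ classes, encoders $S^\circ,T^\circ$ with at most $|\mathcal X|$ and exactly $M$ symbols respectively, and a closed ball $\mathcal U$ of $M$-symbol encoders around $T^\circ$, such that*
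$$L(S,T)>L(S^\circ,T^\circ)$$
*for every $T\in\mathcal U\setminus\{T^\circ\}$ and every $S$ on any finite alphabet. On $\mathcal U$,*
$$H(Y|T)>\frac1M\binom{k-1}{r}\log r-\gamma .$$

Thus for every $N\ge|\mathcal X|$, the pairs with $T\in\mathcal U$ form a trap, although the global minimum is $0$. On this trap, $I(T;Y)\le\log2+\gamma+o(1)$ as $k\to\infty$.

## 3 Relation to Prior Work

We relate our results to work on IB objectives and on optimization landscapes.

### 3.1 IB Objectives

The closest result is the consistency theorem of Pan et al. [2]. Our examples are compatible with it, because the traps lie far above the global minimum.

Kolchinsky, Tracey and Van Kuyk [4] showed that, for deterministic labels, $T=Y$ minimizes $\mathcal L_{\rm IB}$ for all $\beta\in[0,1]$. Theorem 1(a) is an elementary path version of this fact, included as a baseline. Cardinality bounds for the IB [5, 6] count the symbols needed to *represent* an optimum, whereas we count those needed to *reach* one. Bruno and Vaccaro [7] prove that the IB is NP-hard for general joint distributions. In our setting the desired representation is known, and the difficulty comes from the objective.

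For fixed $S$, minimizing (1) is an instance of the IB with side information [8]. We certify the optimality of $S$ by a supporting hyperplane over posteriors, following Witsenhausen and Wyner [5]. The convexity calculation in Lemma 1 is the one familiar from graph entropy [9]. Assigning a set to its first element in a random order is the device behind min-wise hashing [10].

### 3.2 Landscapes and Disentangling

Definition 1 adapts the path property of Freeman and Bruna [11] and Venturi, Bandeira and Bruna [12]. The latter prove upper and lower width bounds for spurious valleys in two-layer networks. Their upper bounds use linear dependence among hidden units. The analogous argument here gives a bound in terms of $|\mathcal X|$, and we use it only for the last sentence of Theorem 1(b).

In experiments, Moyer et al. [13] report local minima in adversarial invariant learning. Jeong et al. [14] observe that DisenIB can leave semantic information in the nuisance variable. We know of no earlier theorem on the landscape of DisenIB.

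## 4 Examples

Both examples use one template. Each bottleneck symbol is a set of candidate labels, and each nuisance symbol divides the bottleneck symbols among the labels.

### 4.1 Tiling Systems

Let $\mathcal F$ be a family of $M$ sets of labels, used as the alphabet of $T$. Put $\mathcal F_y=\{t\in\mathcal F:y\in t\}$. Each input $x$ has a label $y(x)$, a nonempty *tile* $A_x\subseteq\mathcal F_{y(x)}$ and a *height* $\alpha_x>0$. Put $w_x=\alpha_x|A_x|$.

A *tiling* $s$ is a set of inputs with distinct labels whose tiles partition $\mathcal F$. A *tiling system* consists of a collection $\mathcal P$ of tilings, each with $\sum_{x\in s}w_x=1$, and a distribution $\lambda$ on $\mathcal P$ under which every input occurs with positive probability.

The system defines data and encoders as follows. Draw $S^\circ=s$ from $\lambda$, draw $X$ from $p_s(x)=w_x\mathbf 1[x\in s]$, and draw $T^\circ$ uniformly from $A_X$. Write $q^\circ$ for the encoder of $T^\circ$. Then $\sigma_s(t)=P(T^\circ=t\mid s)$ is the height of the tile that covers $t$ in $s$. We use three conditions.

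- **(C1)** Given $Y=y$, the variable $T^\circ$ is uniform on $\mathcal F_y$.
- **(C2)** The indicators of the tiles with label $y$ span $\mathbb R^{\mathcal F_y}$.
- **(C3)** For every $x$ and every $t\in\mathcal F_{y(x)}\setminus A_x$, we have $\sum_{s\ni x}\lambda(s)\log(\sigma_s(t)/\alpha_x)>0$.

Condition (C3) says that the symbols an input declines are, on average, more crowded than those it uses. Moving to them increases $I(S;T)+H(Y|T)$ to first order.

### 4.2 The Example for Theorem 2

Let $\mathcal F$ be any family of $M$ sets of size $\lceil k/2\rceil$ that covers the labels. For an ordering $\pi$ of the labels, let $A_{\pi,y}$ consist of the symbols whose first element is $y$.

The inputs are the pairs $(\pi,y)$ with nonempty tiles, and those sharing $\pi$ form a tiling. If $y$ has position $j$, set $\alpha_{\pi,y}=(k+1-j)/Z_\pi$, where $Z_\pi$ normalizes that tiling. Take $\lambda(\pi)\propto Z_\pi$. The proof then gives a small probability to the omitted pairs $(\pi,y)$.

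### 4.3 The Example for Theorem 3

An unrestricted nuisance encoder can combine tiles from different tilings, with fractional weights. We use one extra label to make all new combinations unprofitable.

Put $m=k-1\ge9$, so that $r=\lfloor(m-1)/2\rfloor\ge4$ and $m-r-1\ge4$. The labels are $0,1,\dots,m$. The symbols are the *blocks*, which are the $r$-subsets of $[m]$, and the *edges* $uv=\{0,u,v\}$ for distinct $u,v\in[m]$. For $u\in B\subseteq[m]$, let $\mathcal R(u,B)$ be the set of blocks $R$ with $u\in R\subseteq B$. The inputs are the following.

| Input | Label | Tile | Level |
|---|---|---|---|
| star $(u,B)$, $\lvert B\rvert\in\{m,m-1\}$ | $u$ | $\mathcal R(u,B)$ and all $uv$ with $v\in B\setminus\{u\}$ | $m+1-\lvert B\rvert$ |
| clique $D\subset[m]$, $\lvert D\rvert\in\{2,3\}$ | $0$ | all edges disjoint from $D$ | $\lvert D\rvert$ |
| pointer $(u,B,v)$, $r+2\le\lvert B\rvert\le m-1$ | $u$ | $\mathcal R(u,B)$ and $uv$ | $m+2-\lvert B\rvert$ |
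| single edge $(u,v)$ | $u$ | $\{uv\}$ | $m-r+1$ |
| pointer $(u,B,v)$, $\lvert B\rvert=r+1$ | $u$ | $\mathcal R(u,B)$ and $uv$ | $m-r+2$ |
| single block $(u,R)$, $u\in R$ | $u$ | $\{R\}$ | $m-r+3$ |

In every pointer, $v\in B\setminus\{u\}$.

Take an ordering $u_1,\dots,u_m$ of $[m]$. Write $B_j=\{u_j,\dots,u_m\}$, $Q=B_{m-r}$ and $\ell=u_{m-r+1}$, so that $|Q|=r+1$. Choose $i\in\{1,2\}$ and a *center* $z\in Q$. The corresponding *standard tiling* consists of:

- the stars $(u_j,B_j)$ for $j\le i$;
- the clique $\{u_1,u_i,z\}$;
- the single block $(\ell,B_{m-r+1})$;
- for every other $u_j$, the tile made of $\mathcal R(u_j,B_j)$, which may be empty, and one edge. The edge is $u_jz$ if $u_j\ne z$, and $z\ell$ if $u_j=z$.

Every standard tiling uses all $k$ labels. It has $r-1$ single edges and exactly one input of each other level.

For small $\delta,\varepsilon>0$, put $b_x=\delta^{\operatorname{level}(x)}$. Let $b^*$ be the common value of $\sum_{x\in s}b_x$ over standard tilings, and define the heights by
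$$w_x=\frac{|A_x|+\varepsilon b_x}{M+\varepsilon b^*}. \tag{2}$$
Let $\mathcal P$ be the set of standard tilings. Under $\lambda$, the ordering is uniform, the center is uniform in $Q$, and independently $i=2$ with probability $\theta$. The proof chooses $\delta$, then $\varepsilon$, then $\theta\in(0,1)$.

## 5 Conclusion

For $k\ge3$, the consistency theorem for DisenIB extends to a universal descent guarantee exactly when the bottleneck has more than $W_k$ symbols. This is a capacity of about $k$ bits, compared with $\log_2k$ bits for the IB Lagrangian. For $k\ge10$, an unlimited nuisance alphabet lowers the largest bad size by at most a factor of $2k/(k-1)$. Whether it lowers it at all remains open.

The results concern the exact objective and unrestricted encoders. The data are constructed for the purpose, and in Theorem 3 the label $0$ is rare for large $k$. We make no claim about Gaussian encoders, the adversarial surrogate for $I(S;T)$, or noisy algorithms, which may cross the shallow barriers allowed by Theorem 1(c).

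---

# Supplementary Material

## A Proofs

We prove Theorems 1–3 in order. The auxiliary lemmas are in Section A.4.

For a tiling system, a distribution $p$ on inputs and an encoder $q$ of $T$, write $pq$ for the resulting law of $T$. Define
$$\Gamma(p,q)=H_p(X|Y)-I_{p,q}(X;T)-\sum_xp(x)\log w_x .$$
Since $H(Y|T)+I(S;T)=H(Y)+H(T|Y)-H(T|S)$, we have
$$L(S,T)=H(Y)+\mathbb E\log w_X+I(X;T|Y)+\mathbb E\,\Gamma\big(P(X=\cdot\mid S),q\big). \tag{3}$$
Call $q$ *tiled* if $q(A_x|x)=1$ for all $x$. If $q$ is tiled and $p$ is supported on $s\in\mathcal P$, then $Y$ and $T$ each determine $X$. Therefore
$$\Gamma(p,q)=D_{\rm KL}(p\|p_s). \tag{4}$$

### A.1 Proof of Theorem 1

**(a)** Write $\mathcal L_{\rm IB}=-(1-\beta)I(T;Y)+\beta I(X;T|Y)$. Move each row $q(\cdot|x)$ linearly to its class average. The law of $(T,Y)$ is unchanged. The term $I(X;T|Y)$ is convex along the path and ends at $0$, so it never increases.

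The encoder now depends only on $Y$, and $I(T;Y)$ is convex in it. If a class uses two symbols, move its mass between them, in a direction in which $I(T;Y)$ never decreases, until one entry vanishes. Eventually $T$ is a function of $Y$.

If two classes share a symbol, some symbol is unused. Move one of the classes to it gradually. Earlier encoders on this path are garblings of later ones, so $I(T;Y)$ does not decrease. Repeating this makes $T$ a relabeling of $Y$.

**(b)** Fix $S$. For a nonnegative measure $\mu$ on $\mathcal X$ with normalization $\hat\mu$, put
$$J(\mu)=\mu(\mathcal X)\,[H_{\hat\mu}(Y)-H_{\hat\mu}(S)]=\mu(\mathcal X)\,[H_{\hat\mu}(Y|S)-H_{\hat\mu}(S|Y)],$$
and $J(0)=0$. With $\mu_t(x)=P(X=x,T=t)$, the objective is a constant plus $\sum_tJ(\mu_t)$. We use two facts.

1. If $\mu,\nu$ have proportional label marginals, then $J(\mu+\nu)\le J(\mu)+J(\nu)$. In the first expression for $J$, the first term is additive and $H(S)$ is concave.
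2. If $\mu,\nu$ have the same law of $X$ given each label that both charge, then $J(\mu+\nu)\ge J(\mu)+J(\nu)$. In the second expression, $H(Y|S)$ is concave and the last term is additive.

Let $C_t$ be the set of labels charged by $\mu_t$. Suppose that $t\ne t'$ and $\emptyset\ne C_t\subseteq C_{t'}$. Let $\nu$ have the label marginal of $\mu_t$ and the class-conditional laws of $\mu_{t'}$. Follow the path
$$(\mu_t+a\nu,\ \mu_{t'}-a\nu),\qquad a\ge0 .$$
When $a$ grows by $h$, the $J$-value of the first measure grows by at most $hJ(\nu)$, by fact 1. That of the second falls by at least $hJ(\nu)$, by fact 2. So $L$ never increases. Stop when a label leaves $C_{t'}$. This lowers $\sum_t|C_t|$.

Sperner's theorem [15] says that among more than $W_k$ subsets of a $k$-set, one is contained in another. So finitely many moves produce an unused symbol $t$.

Choose a label $y$, and move its mass from every other symbol to $t$, one symbol at a time. The same two facts apply, with $\nu$ the restriction of $\mu_{t'}$ to label $y$. Now $T=t$ exactly when $Y=y$. Set this symbol and this label aside. Since $M-1>W_{k-1}$ for $k\ge2$, induction makes $T$ a relabeling of $Y$.

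For the last claim, hold $T=Y$ fixed. Then $L$ is an average, over $S$, of a function of the posterior of $X$. While more than $|\mathcal X|$ nuisance symbols are in use, their posteriors are linearly dependent. Changing the symbol probabilities along a dependence preserves the data and changes $L$ linearly, so a symbol can be freed without ascent. Once $|\mathcal X|$ symbols are free, mix in $S^*$ on those symbols. This takes $L$ linearly to $0$.

**(c)** In the induction for (b), obtain each unused symbol by gradually merging the two least likely remaining symbols. Their total probability is at most $2/(M-k+1)$. Merging does not increase $I(S;T)$, and it increases $H(Y|T)$ monotonically by at most this probability times $\log2$. At most $k$ merges are needed. ∎

### A.2 Proof of Theorem 2

Consider the system of Section 4.2. By symmetry among orderings, $P(Y=y,T^\circ=t)$ is the same for all pairs with $y\in t$. This gives (C1) and $H(Y|T^\circ)=\log\lceil k/2\rceil$.

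If $\pi$ ends with the elements of $t$, with $y$ first among them, then $A_{\pi,y}=\{t\}$. This gives (C2). A declined symbol belongs to an earlier label, whose height is larger. This gives (C3).

By Lemma 1(i), there is a closed ball $K$ around $q^\circ$ on whose boundary $L(S^\circ,\cdot)$ exceeds its value at $q^\circ$. Take $K$ so small that $H(Y|T)>\log\lceil k/2\rceil-\gamma$ and $(S^\circ,T)$ has full support throughout $K$.

Now mix the data with a small amount of the uniform distribution on all pairs $(\pi,y)$, keeping $S^\circ=\pi$ and $Y=y$. Extend $K$ by leaving the new rows of $q$ unrestricted. By uniform continuity, these three properties persist if the amount is small enough. In particular, a minimizer $T^*$ of $L(S^\circ,\cdot)$ on $K$ has a smaller value than every boundary point of $K$.

Let $S$ be another encoder on the $k!$ orderings, and put $\zeta=\sum_{\pi,y}P(S\ne\pi\mid X=(\pi,y))$. Every pair $(S^\circ,Y)$ now has positive probability. Hence, for some $c>0$ and all small $\zeta>0$,
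$$H(X|S,Y)\ge\sum_{x=(\pi,y)}\ \sum_{s\ne\pi}P(x,s)\log\frac{P(s,y)}{P(x,s)}\ge c\,\zeta\log\frac c\zeta .$$
Full support of $(S^\circ,T)$ gives $|I(S;T)-I(S^\circ;T)|=O(\zeta)$, uniformly on $K$. So there is $\zeta_0>0$ such that $L(S,T)>L(S^\circ,T)$ whenever $0<\zeta\le\zeta_0$ and $T\in K$. Every boundary point of $\{\zeta\le\zeta_0\}\times K$ therefore has a larger value than $(S^\circ,T^*)$, and this set is a trap.

If $M=W_k$, the data are invariant under permutations of the labels. The classes are then equiprobable, and their conditional laws are rearrangements of one distribution on $k!$ points. Let $S$ be the index of $X$ in that distribution. Then $L(S,Y)=0$. ∎

### A.3 Proof of Theorem 3

We verify the hypotheses of Lemma 1(ii) for the system of Section 4.3. By (2),
$$\log(M\alpha_x)=\varepsilon\Big(\frac{b_x}{|A_x|}-\frac{b^*}{M}\Big)+O(\varepsilon^2). \tag{5}$$

**Step 1: $\Gamma(p,q^\circ)>0$ unless $p=p_s$ for a standard $s$.** Fix $\delta$ small enough for Lemma 3. We have
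$$\Gamma(p,q^\circ)=H_p(X|Y)+D_{\rm KL}(pq^\circ\|\text{uniform})-\sum_xp(x)\log(M\alpha_x).$$
Suppose that the claim fails at points $p_n$ for a sequence $\varepsilon_n\to0$, and pass to a limit $p$. The first two terms vanish at $p$, so $\omega_x=Mp(x)/|A_x|$ is a fractional tiling in the sense of Lemma 3.

The first two terms are nonnegative at $p_n$, so the last sum is nonnegative there. Dividing by $\varepsilon_n$ and using (5) gives $\sum_x\omega_xb_x\ge b^*$. By Lemma 3, $\omega$ is a standard tiling $s$. Lemma 2 then shows that, for large $n$, $p_n$ equals $p_s$ at parameter $\varepsilon_n$. This is a contradiction. So the claim holds for small $\varepsilon$, independently of $\theta$.

**Step 2: (C3) holds for every $\lambda'$ with the same input marginals as $\lambda$.** Fix $x$ and $t\in\mathcal F_{y(x)}\setminus A_x$. We show that under $\lambda'$, given $x\in s$, the symbol $t$ is covered by an input of smaller level with probability at least some $c(m)>0$.

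The input marginals determine several joint laws.

- The pointer with $|B|=r+2$ reveals $(Q,z)$.
- The pointer with $|B|=m-2$ reveals $(\{u_1,u_2\},z)$.
- A pointer with $|B|=m-1$ occurs exactly when $i=1$, and it reveals $(u_1,u_2,z)$.

By subtraction, they also determine the law of $(\{u_1,u_2\},z)$ on the event $i=2$. Thus $(Q,z)$ and $(i,\{u_1,u_i\},z)$ each have the same law under $\lambda'$ as under $\lambda$. There are three cases.

*Stars, pointers and single blocks.* Here the probability is $1$. A star, or a pointer with $|B|\ge r+2$, loses symbols only to earlier stars, earlier pointers or a clique of smaller level. For the pointer with $|B|=r+1$, the only input of larger level is the single block, and that block does not contain the pointer's label. The single block has the largest level.

*A clique $D$.* The edge $t$ contains some $u\in D$. Given that this clique occurs, $u\in\{u_1,u_i\}$ with probability at least $1/2$. In that event a star of smaller level covers $t$.

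*A single edge $(u,v)$.* By symmetry, this input occurs with probability
$$a=\frac{r-1}{m(m-1)} .$$
The symbol $t$ is covered at a smaller level unless a label in $Q$ covers it. If $t$ is a block, this requires $t\subset Q$. That event has probability $(r+1)/\binom mr<a$, because $\binom mr\ge\binom m4\ge\frac74m(m-1)$ and $\frac{r+1}{r-1}\le\frac53$. If $t=uv'$ is an edge, it requires $z=u$ and $v,v'\in Q$. That event has probability $\frac{r(r-1)}{m(m-1)(m-2)}<a$.

This proves the existence of $c(m)$. By (5), the conditional mean of $\log(\sigma_s(t)/\alpha_x)$ given $x\in s$ is at least
$$\varepsilon b_x\Big(\frac{c(m)}{\delta M}-1\Big)-O(\varepsilon^2).$$
For $\delta<c(m)/M$ and small $\varepsilon$, this is positive, uniformly in $\theta\in(0,1)$ and $\lambda'$.

**Step 3: (C1).** By symmetry, we only need $P(Y=u,T^\circ=t)$ to be the same for an edge $t\ni u$ as for a block $t\ni u$. At $\varepsilon=0$, it equals $1/M$ times the probability that label $u$ covers $t$.

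For a block, that probability is $1/r$. For an edge, it is half the probability that the edge meets $\{u_1,u_i,z\}$. The values for $i=1$ and $i=2$ are the outer terms in
$$\frac{2m-3}{m(m-1)}<\frac1r<\frac{3(m-2)}{m(m-1)} .$$
The left inequality follows from $r<m/2$. The right one reduces to $m>6$ for odd $m$, and to $m^2-10m+12>0$ for even $m$. Both strict comparisons persist for small $\varepsilon$. Hence some $\theta\in(0,1)$ gives equality.

**Step 4: (C2).** For a label $u\ne0$, every singleton in $\mathcal F_u$ is a tile. For label $0$, the tiles with $|D|=2$ are the rows of the disjointness matrix of pairs in $[m]$. Its eigenvalues are $\binom{m-2}2$, $3-m$ and $1$ [16], so it is nonsingular.

Lemma 1(ii) now gives the ball $\mathcal U$ and the strict inequality. By Carathéodory's theorem, we may replace $\lambda$ by a distribution on at most $|\mathcal X|$ tilings that gives the same data. By (3) and (4), this preserves $L(S^\circ,T^\circ)$.

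Finally, $H(Y|T^\circ=t)=\log r$ for each block $t$, and the law of $T^\circ$ tends to the uniform law as $\varepsilon\to0$. The entropy bound follows for small $\varepsilon$ and a small ball $\mathcal U$. ∎

### A.4 Auxiliary Lemmas

**Lemma 1.** *Consider a tiling system satisfying (C1)–(C3).*

*(i) $T^\circ$ is a strict local minimizer of $L(S^\circ,\cdot)$.*

*(ii) Suppose also that every $s\in\mathcal P$ uses all labels, that $\Gamma(p,q^\circ)>0$ for $p\notin\{p_s:s\in\mathcal P\}$, and that (C3) holds for every distribution $\lambda'$ on $\mathcal P$ with $\lambda'(s\ni x)=\lambda(s\ni x)$ for all $x$. Then $L(S,T)>L(S^\circ,T^\circ)$ for all $T\ne T^\circ$ near $T^\circ$ and all $S$ on any finite alphabet.*

*Proof.* Suppose not. Then there are encoders $q_n\to q^\circ$, with $q_n\ne q^\circ$, and $S_n$ such that $L(S_n,q_n)\le L(S^\circ,q^\circ)$. In case (i), $S_n=S^\circ$.

Let $p$ denote the random posterior of $X$ given $S_n$. Let $\bar q_n$ be $q_n$ with each row conditioned on its tile. Put $e_n(x,t)=q_n(t|x)\mathbf 1[t\notin A_x]$, and let $\|e_n\|$ be the sum of these entries. By (3), (4) and the identity preceding (3),
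$$L(S_n,q_n)-L(S^\circ,q^\circ)=\Delta_1+\Delta_2+\Delta_3,$$
where
$$\begin{aligned}
\Delta_1&=I_{\bar q_n}(X;T|Y)-I_{q^\circ}(X;T|Y),\\
\Delta_2&=H_{q_n}(T|Y)-H_{\bar q_n}(T|Y),\\
\Delta_3&=\mathbb E\big[\Gamma(p,\bar q_n)+H(p\bar q_n)-H(pq_n)\big].
\end{aligned}$$
For a fixed label $y$, write $\rho,\bar\rho,\rho^\circ$ for the laws of $T$ given $y$ under $q_n,\bar q_n,q^\circ$.

*The term $\Delta_1$.* Label $y$ contributes $P(y)$ times
$$\sum_xP(x|y)\Big[D_{\rm KL}\big(\bar q_n(\cdot|x)\,\|\,\bar\rho(\cdot|A_x)\big)-\log\frac{\bar\rho(A_x)}{\rho^\circ(A_x)}\Big].$$
By (C1), $q^\circ(\cdot|x)=\rho^\circ(\cdot|A_x)$, and so $\sum_xP(x|y)\bar\rho(A_x)/\rho^\circ(A_x)=1$. Jensen's inequality gives $\Delta_1\ge0$. Equality forces $\bar\rho(A_x)=\rho^\circ(A_x)$ for all $x$ with label $y$. Then $\bar\rho=\rho^\circ$ by (C2), and the vanishing divergences give $\bar q_n=q^\circ$.

*The term $\Delta_2$.* Gibbs' inequality gives
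$$H(\rho)-H(\bar\rho)\ge\sum_t\big(\bar\rho(t)-\rho(t)\big)\log\big(|\mathcal F_y|\rho(t)\big).$$
By (C1), the terms with $t\in\mathcal F_y$ are $o(\|e_n\|)$. For the other terms, $\bar\rho(t)=0$ and $\rho(t)\to0$. Hence, for some $\kappa_n\to\infty$,
$$\Delta_2\ge\kappa_n\sum_x\sum_{t\notin\mathcal F_{y(x)}}e_n(x,t)-o(\|e_n\|). \tag{6}$$

*The term $\Delta_3$.* In case (ii), equation (3) and uniform continuity give $\mathbb E\,\Gamma(p,q^\circ)\to0$. Along a subsequence, the law of $p$ therefore converges weakly to a law $\lambda'$ on the points $p_s$. Its mean is the data distribution, so $\lambda'$ has the same input marginals as $\lambda$. In case (i), the law of $p$ is $\lambda'=\lambda$ throughout.

Fix small disjoint balls around the distinct points $p_s$. Posteriors outside the balls occur only in case (ii). There $\Gamma(\cdot,q^\circ)$ is bounded below by a positive constant, so the integrand of $\Delta_3$ is nonnegative for large $n$.

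Inside the balls, $\Gamma(p,\bar q_n)\ge0$, by (4) in case (i) and by Lemma 2 in case (ii). Put $\sigma=p\bar q_n$, whose entries are bounded away from zero there. Gibbs' inequality gives
$$\begin{aligned}
H(\sigma)-H(pq_n)&\ge\sum_t(pq_n-\sigma)(t)\log\sigma(t)\\
&=\sum_{x,t}p(x)e_n(x,t)\Big[\log\sigma(t)-\sum_{t'}\bar q_n(t'|x)\log\sigma(t')\Big].
\end{aligned}$$
Taking expectations and using weak convergence,
$$\Delta_3\ge\sum_{x,t}e_n(x,t)\,w_x\sum_{s\ni x}\lambda'(s)\log\frac{\sigma_s(t)}{\alpha_x}-o(\|e_n\|). \tag{7}$$

The coefficients in (7) are positive for $t\in\mathcal F_{y(x)}\setminus A_x$, by (C3). For $t\notin\mathcal F_{y(x)}$ they are finite, so (6) dominates them. Thus $\Delta_2+\Delta_3\ge c\|e_n\|$ for some $c>0$ and all large $n$. Since $q_n\ne q^\circ$, either $\Delta_1>0$ or $\|e_n\|>0$. This contradicts the choice of $q_n$. ∎

**Lemma 2.** *Let $s\in\mathcal P$ use all labels. For all $p$ near $p_s$ and all tiled $q$ near $q^\circ$,*
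$$\Gamma(p,q)\ge D_{\rm KL}\big(p(\cdot\mid X\in s)\,\|\,p_s\big)+p(\mathcal X\setminus s).$$
*The neighborhood can be chosen uniformly under small changes of the heights that preserve $\sum_{x\in s}w_x=1$.*

*Proof.* Put $\eta=p(\mathcal X\setminus s)$ and $p'=p(\cdot\mid X\in s)$, so that $\|p-p'\|_1=2\eta$. Near $(p_s,q^\circ)$, all labels and all symbols have probability at least some $c>0$. Hence $\Gamma(p,q)-H_p(X|Y)$ is uniformly Lipschitz in $p$, and
$$H_p(X|Y)\ge\sum_{x\notin s}p(x)\log\frac{c}{p(x)}\ge\eta\log\frac c\eta .$$
By (4), $\Gamma(p,q)\ge D_{\rm KL}(p'\|p_s)+\eta\log(c/\eta)-O(\eta)$. This gives the claim for small $\eta$. ∎

For the inputs of Section 4.3, a *fractional tiling* is a vector $\omega\ge0$ with $\sum_x\omega_x\mathbf 1_{A_x}=\mathbf 1$ in which at most one input of each label has positive weight.

**Lemma 3.** *For all small $\delta>0$, every fractional tiling other than the indicator of a standard tiling satisfies $\sum_x\omega_xb_x<b^*$.*

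*Proof.* The *profile* of $\omega$ lists its total weights at levels $1,2,\dots$. We show that if this profile is lexicographically at least the standard profile, then $\omega$ is standard.

This suffices. The fractional tilings form a finite union of polytopes, one for each choice of an input per label. Each polytope contains at most one standard tiling, and that tiling is a vertex. For small $\delta$, every other vertex has $\sum_x\omega_xb_x<b^*$, and hence so does every other point.

Call an input *used* if its weight is positive. Write $\omega_u$ for the weight of label $u$. Let $D$ be the set of the used clique, with $D=[m]$ if $\omega_0=0$. Among tiles with a nonzero label, only stars contain more than one edge.

*Step 1: stars have weight $0$ or $1$.* We treat two situations together. Either $B=[m]$, or $B=[m]\setminus\{u_1\}$ and the star $(u_1,[m])$ has weight $1$. In the second situation, all other used tiles avoid the symbols containing $u_1$. Suppose that the star $(u,B)$ has weight in $(0,1)$.

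First let $u\in D$. Each edge $uv$ with $v\in B\setminus\{u\}$ must be completed by label $v$. So $\omega_v=1-\omega_u$, and the tile of $v$ contains $uv$. A block $R\subseteq B\setminus\{u\}$ is then covered by at least two labels $v,v'$. Their tiles are stars or pointers whose sets contain $u$. Replace a third element of $R$ by $u$. The new block is covered by $u,v,v'$, with total weight $\omega_u+2(1-\omega_u)>1$. This is impossible.

Now let $u\notin D$. Every $z\in D\cap B$ has weight $1-\omega_u$, and its tile contains $uz$. If there are two such labels $z,z'$, both are needed to cover $zz'$, so both tiles are stars. The sets of the three stars contain $u,z,z'$, and each omits at most one element of $[m]$. They therefore share a block, whose weight again exceeds $1$.

Otherwise $B=[m]\setminus\{u_1\}$ and $D=\{u_1,z\}$. By the first case, the tile of $z$ is not a star, so its only edge is $uz$. Each $v\in B\setminus\{u,z\}$ must cover $vz$ alone, so $\omega_v=1$. Its tile is not a star, since a star would overlap that of $u$. Hence $vz$ is its only edge. The edge $uv$ now forces $\omega_0=1-\omega_u$, while an edge between two such labels forces $\omega_0=1$. This is a contradiction.

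*Step 2: the stars and the clique are standard.* The weight at level $1$ is at least $1$, and two stars with the same set overlap. By Step 1, exactly one star $(u_1,[m])$ is used, with weight $1$. At most one further star $(u_2,[m]\setminus\{u_1\})$ is used, also with weight $1$.

If there is no second star, level $2$ forces a clique $\{u_1,z\}$ of weight $1$. Put $i=1$.

If there is a second star, the other $m-2$ nonzero labels touch at most $m-2$ of the $\binom{m-2}2$ remaining edges. So $\omega_0=1$ and $D\supseteq\{u_1,u_2\}$. If $D=\{u_1,u_2\}$, no edge remains and the other labels can use only single blocks. They cannot cover the $\binom{m-2}r>m-2$ remaining blocks. Hence $D=\{u_1,u_2,z\}$ for some third label $z$. Put $i=2$.

*Step 3: used tiles that contain a block have weight $1$.* Let $B=[m]\setminus\{u_1,u_i\}$. The remaining edges are $zu$ for $u\in B\setminus\{z\}$. A used tile of $z$ contains at most one of them, which we call $zv$ if it exists. Every label $u\in B\setminus\{z,v\}$ covers $uz$ alone, so it has weight $1$.

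Suppose that a tile containing a block has weight in $(0,1)$. Then $v$ exists, both $z$ and $v$ have fractional weights, and their tiles contain the same blocks. But the tile of $z$ is then a pointer, whose set has at least $r+1$ elements. It contains a block without $v$, which is a contradiction.

*Step 4: the remaining tiles are standard.* Suppose that the tiles of $u_1,\dots,u_{j-1}$ cover exactly the blocks meeting these labels. Let $B_j$ be the set of the other nonzero labels, and suppose $|B_j|\ge r+2$. Any further used pointer has its set inside $B_j$. The profile agrees with the standard one through level $j$, so it forces a pointer with set $B_j$ at level $j+1$. By Step 3, this pointer has weight $1$. It is unique, because two such pointers overlap. Call its label $u_j$, and continue until a set $Q$ of $r+1$ labels remains.

The $r+1$ blocks inside $Q$ are covered by single blocks and by pointers with set $Q$. At most one label in $B$ has no edge: it is $v$ if $v$ exists, and $z$ otherwise. So there is exactly one such pointer, with label $u_{m-r}$, and exactly one single block, with label $\ell\in\{z,v\}$.

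If $\ell=z$, every other label in $B$ has weight $1$ and covers its edge to $z$. If $\ell=v$, then $z$ covers $z\ell$ alone, and again all weights are $1$. Finally, either $u_{m-r}=z$, or the pointer of $u_{m-r}$ contains the edge $u_{m-r}z$. In both cases $z\in Q$. Thus $\omega$ is standard. ∎
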